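# A LOWER BOUND AND AN EXACT RECOVERY EXAMPLE FOR CONVEX M-ESTIMATES OF A SINGLE REGRESSION COEFFICIENT

Claude

*Autonomous unpublished manuscript*

*Abstract:* The theory of convex M-estimation of Bai, Rao and Wu (1992) rests on five assumptions about the discrepancy function $\rho$ and the error law, together with vanishing leverage. We keep the five assumptions, fix the number of parameters, and allow all designs of full rank. Suppose that $\rho$ has a unique minimum lying in the interior of the support of the errors, or that $\rho$ is strictly convex and the errors have a density. We prove that, with probability bounded below uniformly over designs, the error in any linear function of the parameters exceeds a fixed multiple of $(c'S_n^{-1}c)^{1/2}$, where $c$ is its coefficient vector and $S_n$ the Gram matrix. Its M-estimate is then consistent exactly when $c'S_n^{-1}c\to0$. Under the five assumptions alone both statements are false. For a class of finitely supported error laws, including every biased coin and every binomial law with at least six trials, we construct a strongly convex $\rho$ and a finite design for which one coefficient is estimated exactly, whatever values the errors take.

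*Key words and phrases:* Consistency, exact recovery, leverage, lower bound, M-estimation, multivariate linear model.

## 1. Introduction

Let $p$-variate responses follow the model

$$Y_i=X_i'\beta_0+E_i,\qquad i=1,\dots,n, \tag{1.1}$$

with known $m\times p$ matrices $X_i$ and independent errors $E_i$ having a common law $F$. For $p=1$ we use the letters $y_i,x_i,e_i$. Given a convex function $\rho$, an M-estimate $\hat\beta$ is a measurable choice of a minimizer of

$$\sum_{i=1}^n\rho(Y_i-X_i'\beta). \tag{1.2}$$

Put $S_n=\sum X_iX_i'$ and $\sigma_n(c)=(c'S_n^{-1}c)^{1/2}$. Bai, Rao and Wu (1992), cited below as BRW, proved that $\hat\beta$ is asymptotically normal if $\rho$ and $F$ satisfy five conditions and

$$\max_{i\le n}\operatorname{tr}(X_i'S_n^{-1}X_i)\to0. \tag{1.3}$$

In particular, the error of $c'\hat\beta$ has the order $\sigma_n(c)$, as it does for least squares. They regarded their assumptions as close to minimal. We ask how much of this conclusion survives without (1.3). Can observations of high leverage make an M-estimate of one coefficient more accurate than this order, or consistent when $\sigma_n(c)$ does not tend to zero?

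For least squares the answer is negative; see Drygas (1971, 1976). For convex M-estimates with $p=1$, Zhao, Rao and Chen (1993) showed that $S_n^{-1}\to0$ suffices for weak consistency. Conditions for consistency of the $L_1$ estimate, including necessary ones, were studied by Chen, Zhao and Wu (1993), Chen, Wu and Zhao (1995) and Bai and Wu (1997). When $F$ has finite Fisher information, lower bounds for equivariant estimates follow by comparing two shifted product measures. Without finite information that comparison fails (Shepp (1965)), and there can be equivariant estimates that are consistent although $\sigma_n(c)\not\to0$. We know of no earlier lower bound for a single coefficient that covers general convex $\rho$ and all designs without an information condition.

We prove such a bound under one further assumption, which holds in the usual applications. We then show that some further assumption is needed. Under the five conditions of BRW alone, an M-estimate can determine a coefficient without any error from finitely many noisy observations.

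The theorems are stated in Section 2 and proved in Section 3. Section 4 concerns the constant in the lower bound, and Sections 5 and 6 contain examples. We use the following notation:

- $\psi$ is a measurable choice of subgradient of $\rho$, and $\partial\rho$ is the subdifferential;
- $|\cdot|$ is the Euclidean norm of a vector or a matrix;
- $x_+=\max(x,0)$.

## 2. Assumptions and Main Theorems

The first five assumptions are those of BRW.

(M₁) $\rho$ is finite and convex on $R^p$.

(M₂) The discontinuity points of $\psi$ form an $F$-null set.

(M₃) $E\psi(E_1+h)=Ah+o(|h|)$ as $h\to0$, with $A>0$.

(M₄) $E|\psi(E_1+h)-\psi(E_1)|^2$ is finite for small $h$ and tends to $0$ as $h\to0$.

(M₅) $B=E[\psi(E_1)\psi(E_1)']$ is finite and $B>0$.

Their assumption (M₆) is (1.3), which we never impose. We require only that $S_n$ be nonsingular. For the lower bound we add the following.

(M₇) At least one of these conditions holds:

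- (a) $\rho$ has a unique minimizer, and it is an interior point of $\operatorname{supp}F$;
- (b) $\rho$ is strictly convex and $F$ has a Lebesgue density.

In (a), $F$ may have atoms or be singular. In (b), nothing is asked of the smoothness or the support of the density.

We begin with the upper bound. It is a multivariate and uniform form of the sufficiency result of Zhao, Rao and Chen (1993), and it shows that the lower bound has the right order.

**Theorem 2.1.** *Assume* (M₁)–(M₅) *and fix $m$. Then*

$$\lim_{r\to\infty}\ \sup P\big(|S_n^{1/2}(\hat\beta-\beta_0)|>r\big)=0, \tag{2.1}$$

*where the supremum is over all $n$, all designs with $S_n>0$ and all choices of $\hat\beta$.*

**Theorem 2.2.** *Assume* (M₁)–(M₅) *and* (M₇). *There is $\delta=\delta(\rho,F,m)>0$ such that*

$$P\big(|c'(\hat\beta-\beta_0)-t|\ge\delta\,\sigma_n(c)\big)\ge\delta \tag{2.2}$$

*for every $n$, every design with $S_n>0$, every $c\ne0$, every real $t$ and every choice of $\hat\beta$.*

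The free constant $t$ shows that no deterministic bias correction can improve the order.

**Theorem 2.3.** *Assume* (M₁)–(M₅) *and* (M₇). *Let $X_1,X_2,\dots$ be a sequence with $S_n>0$ for large $n$. For each $c$ and each choice of M-estimates, $c'\hat\beta\to c'\beta_0$ in probability if and only if $c'S_n^{-1}c\to0$.*

Now let $p=1$, and let $F$ have finite support with at least two points. Write $R$ for the distance between its two extreme atoms. We consider the following condition.

(D) One of the two extreme atoms, with mass $\pi_*$ and at distance $\Delta$ from the nearest other atom, satisfies

$$\pi_*>\tfrac12\qquad\text{or}\qquad\pi_*\le\frac{\Delta}{10R}.$$

**Theorem 2.4.** *Let $F$ satisfy* (D). *There exist a strongly convex, piecewise quadratic $\rho$ on the line for which* (M₁)–(M₅) *hold, an integer $m$, vectors $x_1,\dots,x_{n_0}$ spanning $R^m$, and $\kappa_0>0$, with the following property. Continue the design in any way such that $\sum_{i>n_0}|x_i|\le\kappa_0$, and let $c=(1,0,\dots,0)'$. Then the minimizer of* (1.2) *is unique and*

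$$c'\hat\beta=c'\beta_0 \tag{2.3}$$

*for every $n\ge n_0$, every $\beta_0$ and all $e_1,\dots,e_n\in\operatorname{supp}F$. At the same time $\inf_{n\ge n_0}c'S_n^{-1}c>0$.*

Thus (M₇) cannot be omitted from Theorem 2.2 or Theorem 2.3. Since this $\rho$ is strictly convex with a unique minimizer, neither the support condition in (a) nor the density in (b) can be dropped.

**Note 1.** Exact recovery by $L_1$ regression is familiar when most errors equal zero (Candès and Tao (2005)). Compton and Schramm (2026) give a barrier to exact recovery by convex M-estimates in a model where some observations are noiseless. Recovery of the $L_1$ type uses errors that sit at a corner of $\rho$, which (M₂) forbids. In Theorem 2.4, $\rho$ is quadratic near every possible error value, and (2.3) holds for all error patterns.

**Note 2.** If $x_1,\dots,x_{n_0}$ are instead repeated periodically, then (1.3) holds. By BRW, $\sqrt n\,c'(\hat\beta-\beta_0)$ then has a nondegenerate normal limit. Replicating the experiment therefore destroys the exactness.

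## 3. Proofs of the Theorems

Put $Z_i=S_n^{-1/2}X_i$, so that $\sum Z_iZ_i'=I_m$. We call such a design *normalized*. The vector $\hat u=S_n^{1/2}(\hat\beta-\beta_0)$ minimizes

$$\sum_{i}\big[\rho(E_i-Z_i'u)-\rho(E_i)\big]. \tag{3.1}$$

We shall describe all weak limits of these processes in $C(R^m)$, with the topology of locally uniform convergence. Minimizers of random series arise in a similar way in Davis, Knight and Liu (1992). The treatment of the observations of small leverage is that of BRW; see also Hjort and Pollard (1993).

The assumptions give $E\psi(E_1)=0$. Let $D(e,h)=\rho(e+h)-\rho(e)-h'\psi(e)$. Convexity gives $0\le D(e,h)\le|h|\,|\psi(e+h)-\psi(e)|$. By Lemma 1 of BRW and (M₄), as $h\to0$,

$$ED(E_1,h)=\tfrac12h'Ah+o(|h|^2),\qquad ED(E_1,h)^2=o(|h|^2). \tag{3.2}$$

There are also constants $\kappa>0$ and $C$ such that

$$\rho(x)\ge\kappa|x|-C. \tag{3.3}$$

Otherwise $\rho$ would have a direction of recession $v\ne0$, and $v'\psi\le0$ everywhere. As $E\psi(E_1)=0$, this would force $v'Bv=0$.

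A *limit design* consists of $m\times p$ matrices $Z_1,Z_2,\dots$ with $V=I_m-\sum Z_kZ_k'\ge0$, and two nonnegative definite matrices $K,T$ having the same range as $V$. Its *limit process* is

$$G(u)=\sum_{k=1}^\infty\big[\rho(E_k-Z_k'u)-\rho(E_k)\big]+\tfrac12u'Ku-W'u, \tag{3.4}$$

where $W\sim N(0,T)$ is independent of the errors. Let $\Pi$ be the orthogonal projection on the span of the columns of all the $Z_k$. Choose $k_0$ so that the columns of $Z_1,\dots,Z_{k_0}$ already span this space. If $\Pi u=0$ then $Vu=u$, and hence

$$\Pi u=0\ \text{ and }\ Ku=0\quad\text{imply}\quad u=0. \tag{3.5}$$

**Lemma 1.** *Assume* (M₁)–(M₅). *In* (3.4), *allow the independent $E_k$ to have laws $F_k\le2F$ with $\int\psi\,dF_k=0$, and let $W$ be any vector in the range of $K$. Almost surely the series converges locally uniformly and $G(u)\to\infty$ as $|u|\to\infty$. If $\rho$ is strictly convex, so is $G$.*

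**Proof.** The series equals

$$\sum D(E_k,-Z_k'u)-u'\sum Z_k\psi(E_k).$$

The second sum converges a.s., since its terms are independent and centered, with summable variances. For fixed $u$, (3.2) gives $ED(E_k,-Z_k'u)\le C|Z_k'u|^2$ for large $k$. So the first sum is a.s. finite at all integer points. Its terms are nonnegative and convex, and each attains its maximum over a cube at a vertex. The convergence is therefore locally uniform.

Choose $\kappa_1>0$ with $\sum_{k\le k_0}|Z_k'u|\ge\kappa_1|\Pi u|$ for all $u$. Then choose a random $j\ge k_0$ with $|\sum_{k>j}Z_k\psi(E_k)|\le\kappa\kappa_1/2$. Apply (3.3) to the first $j$ terms and $D\ge0$ to the others. This gives

$$G(u)\ge\tfrac12\kappa\kappa_1|\Pi u|+\tfrac14u'Ku-C'$$

with a finite random $C'$. By (3.5) the right side tends to infinity. Also by (3.5), for each $v\ne0$ either $v'Kv>0$ or some $Z_k'v\ne0$. This proves the last assertion. ∎

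**Lemma 2.** *Assume* (M₁)–(M₅). *Let $G_\nu$ be the processes* (3.1) *of any sequence of normalized designs with $m$ fixed, and let $\hat u_\nu$ minimize $G_\nu$. Along a subsequence, $(G_\nu,\hat u_\nu)$ converges in law to a pair $(G,\hat u)$, where $G$ is a limit process and $\hat u$ minimizes $G$ almost surely.*

**Proof.** Arrange the matrices $Z_{\nu k}$ of the $\nu$th design in order of decreasing norm, and append zeros. Then $|Z_{\nu k}|^2\le m/k$. Pass to a subsequence along which $Z_{\nu k}\to Z_k$ for every $k$.

To find the limit law of $G_\nu$, we may use the same errors for all $\nu$. For fixed $j$, the sum of the first $j$ terms of $G_\nu$ converges locally uniformly to the corresponding partial sum in (3.4). By Lemma 1 we may choose $j_\nu\to\infty$ so slowly that the sum of the first $j_\nu$ terms converges in probability, in $C(R^m)$, to the whole series, and also

$$\sum_{k>j_\nu}Z_{\nu k}Z_{\nu k}'\to V.$$

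Along a further subsequence,

$$\sum_{k>j_\nu}Z_{\nu k}AZ_{\nu k}'\to K,\qquad\sum_{k>j_\nu}Z_{\nu k}BZ_{\nu k}'\to T.$$

Both limits lie between positive multiples of $V$, so they have the same range as $V$.

Since $\max_{k>j_\nu}|Z_{\nu k}|\to0$, the Lindeberg theorem shows that $\sum_{k>j_\nu}Z_{\nu k}\psi(E_k)$ tends in law to $N(0,T)$. By (3.2), the mean of $\sum_{k>j_\nu}D(E_k,-Z_{\nu k}'u)$ tends to $u'Ku/2$ and its variance tends to zero. For convex processes, pointwise convergence in probability to a finite deterministic function is locally uniform (BRW, Section 3.1). The terms with $k\le j_\nu$ are independent of the rest. Hence $G_\nu\to G$ in law.

Given $\epsilon>0$, Lemma 1 provides $r$ with $P(\min_{|u|=r}G(u)>0)>1-\epsilon$. The same inequality holds for $G_\nu$ when $\nu$ is large. As $G_\nu$ is convex and $G_\nu(0)=0$, this event forces $|\hat u_\nu|<r$. The pairs $(G_\nu,\hat u_\nu)$ are thus tight. Finally, the set of pairs $(f,u)$ such that $u$ minimizes $f$ is closed, so it carries every limit law. ∎

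### 3.1. Proof of Theorem 2.1

If (2.1) failed, there would be $\epsilon>0$ and a sequence of normalized designs and minimizers with $P(|\hat u_\nu|>\nu)\ge\epsilon$. This contradicts Lemma 2. ∎

### 3.2. Proof of Theorem 2.2

Suppose that no $\delta$ works. Then there are normalized designs, minimizers $\hat u_\nu$, unit vectors $c_\nu$ and numbers $t_\nu$ with $c_\nu'\hat u_\nu-t_\nu\to0$ in probability. Along the subsequence of Lemma 2 the $t_\nu$ are bounded. We obtain a limit process $G$, a unit vector $c$ and a number $t$ such that

$$\text{almost surely, }G\text{ has a minimizer in the hyperplane }\{u:c'u=t\}. \tag{3.2.1}$$

Shifting all the errors may produce a law singular to the original one. We therefore work with the support of $G$ and make no use of likelihood ratios.

For nonrandom $e_1,e_2,\dots\in\operatorname{supp}F$ and $w$ in the range of $K$, put

$$H_j(u)=\sum_{k\le j}\big[\rho(e_k-Z_k'u)-\rho(e_k)\big]+\tfrac12u'Ku-w'u.$$

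Call $z\in R^m$ *attainable* if $(e_k)$ and $w$ can be chosen so that

$$\liminf_{j\to\infty}\Big[\min_{|u-z|=\epsilon}H_j(u)-H_j(z)\Big]>0\qquad\text{for every }\epsilon>0. \tag{3.2.2}$$

We claim that, if $z$ is attainable and $\epsilon>0$, then with positive probability all minimizers of $G$ lie within $\epsilon$ of $z$. Choose $\eta>0$ such that the bracket in (3.2.2) exceeds $4\eta$ for all large $j$. By Lemma 1, we can fix such a $j$ for which the terms $k>j$ of (3.4) have, with positive probability, a sum smaller than $\eta$ in absolute value throughout the ball $|u-z|\le\epsilon$.

The point $(e_1,\dots,e_j,w)$ lies in the support of $(E_1,\dots,E_j,W)$. So, independently and with positive probability, the remaining part of $G$ is within $\eta$ of $H_j$ on that ball. When both events occur, $G(u)>G(z)$ on the sphere $|u-z|=\epsilon$. The claim follows by convexity.

By the claim and (3.2.1), every attainable point satisfies $c'z=t$. We reach a contradiction by finding two attainable points with different values of $c'z$.

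*Case (a).* Let $x_0$ minimize $\rho$, and let $\operatorname{supp}F$ contain the closed ball of radius $r_0>0$ about $x_0$. For $|z|\le r_0$ take $e_k=x_0+Z_k'z$ and $w=Kz$. This is allowed because $|Z_k'z|\le|z|$. Then

$$H_j(u)-H_j(z)=\sum_{k\le j}\big[\rho(x_0-Z_k'(u-z))-\rho(x_0)\big]+\tfrac12(u-z)'K(u-z).$$

This expression is continuous in $u$ and nondecreasing in $j$. By (3.5), it is positive when $u\ne z$ and $j\ge k_0$. Every $z$ with $|z|\le r_0$ is therefore attainable.

*Case (b).* For $h\in R^p$ let $\Omega_h=\{e\in\operatorname{supp}F:\ e+h\in\operatorname{supp}F\}$. Translation is continuous in $L_1$, so $F(\Omega_h)\to1$ as $h\to0$. With $\phi=\psi/(1+|\psi|)$, it follows that

$$\int_{\Omega_h}\psi\,dF\to0,\qquad\int_{\Omega_h}\psi\phi'\,dF\to\int\psi\phi'\,dF>0.$$

For small $h$, the linear equation $\int_{\Omega_h}\psi\,(1+\phi'\theta_h)\,dF=0$ thus has a solution $\theta_h$, and $\theta_h\to0$. Let $F_h$ be the probability measure whose density with respect to $F$ is proportional to $1_{\Omega_h}(1+\phi'\theta_h)$. There is $r_0>0$ such that, for $|h|\le r_0$, this measure is well defined and

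$$F_h(\Omega_h)=1,\qquad F_h\le2F,\qquad\int\psi\,dF_h=0.$$

Put $z=r_0c$ and $w=0$, and draw the $e_k$ independently from the laws $F_{Z_k'z}$. By Lemma 1 there is a realization for which $e_k\in\Omega_{Z_k'z}$ for all $k$, and $H_j$ converges locally uniformly to a strictly convex function tending to infinity. The unique minimizer $u_0$ of this function is attainable.

Now replace $e_k$ by $e_k+Z_k'z$, which again lies in $\operatorname{supp}F$, and replace $w$ by $Kz$. This changes $H_j(u)$ into $H_j(u-z)$ plus a constant. Hence $u_0+z$ is attainable too, and $c'z=r_0\ne0$. ∎

### 3.3. Proof of Theorem 2.3

We have $|c'(\hat\beta-\beta_0)|\le\sigma_n(c)\,|S_n^{1/2}(\hat\beta-\beta_0)|$, so sufficiency follows from Theorem 2.1. Necessity follows from Theorem 2.2 with $t=0$. ∎

### 3.4. Proof of Theorem 2.4

Write $u=\beta-\beta_0$, so that the residuals are $e_i-x_i'u$. We refer to observations as rows. A point $u$ minimizes the sum of discrepancies if and only if there are *scores* $s_i$, each a subgradient at the $i$th residual, that satisfy the normal equations $\sum x_is_i=0$.

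The construction has the following plan. We first build a block of rows that pushes a coordinate $v$ of $u$ upward for every error pattern. Many copies of this block hold $v$ near $1$. This moves the residuals of certain other rows to distant linear pieces of the discrepancy function, where their errors no longer affect their scores. Those rows then act as a nonrandom convex penalty. We choose it to cancel the errors of the two rows that determine the first coefficient.

**Step 1. Choice of origin.** A translation or reflection of the errors can be absorbed in $\rho$, so we may position $F$ freely. Put the origin strictly between two consecutive atoms. Let $-d$ and $-d_-$ be the smallest and largest negative atoms, and let $d_+$ be the smallest positive atom. Set

$$\Lambda=\frac{P(e_1<0)}{P(e_1>0)},\qquad\rho_0(x)=\Lambda x_++(-x)_+,$$

so that $E\rho_0'(e_1)=0$. We can arrange that, for some integer $N\ge1$ with $N^*=\Lambda+1-N>0$,

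$$\frac{d}{Nd_+}+\frac{d}{N^*d_-}<1. \tag{3.4.1}$$

If $\pi_*>1/2$, make the atom in (D) the smallest one, put the origin at distance $d$ above it, and take $N=1$. Then $\Lambda>1$, and the left side of (3.4.1) is $d/(\Delta-d)+1/\Lambda$. This is less than $1$ for small $d$.

If $\pi_*\le\Delta/(10R)$, make that atom the largest one and put the origin in the middle of the last gap. Then $\Lambda+1=1/\pi_*$, $d_\pm=\Delta/2$ and $d<R$. For $N=\lfloor1/(2\pi_*)\rfloor$ we get $N^*\ge N>4R/\Delta$, which gives (3.4.1).

**Step 2. A block that always pushes one way.**

**Lemma 3.** *There are pairs $(a_i,b_i)$, $i=1,\dots,N+2$, with $(a_1,b_1)=(0,1)$, and a number $\iota>0$, with the following property. If $e_i\in\operatorname{supp}F$, $|v|\le2$, $\tau$ is real and $s_i\in\partial\rho_0(e_i-a_iv-b_i\tau)$, then*

$$\sum b_is_i=0\quad\text{implies}\quad\sum a_is_i\ge\iota.$$

**Proof.** By (3.4.1), choose $\xi>d/d_-$ and $\zeta>d/d_+$ with $\zeta/N+\xi/N^*<1$. Then

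$$\frac{\xi}{N-\zeta}<\frac{N^*}{N}<\frac{N^*-\xi}{\zeta}.$$

Also $N^*>\xi>1$, so $N<\Lambda$ and $1/\Lambda<N^*/N\le\Lambda$. For $a$ slightly smaller than $N^*/N$, the four numbers

$$a\Lambda-1,\qquad\Lambda-a,\qquad\frac{a(N-\zeta)}{\xi}-1,\qquad\frac{N^*-\xi}{\zeta}-a \tag{3.4.2}$$

are positive. Choose $\theta>0$ with $2\theta a<\xi d_--d$ and $2\theta<\zeta d_+-d$. Let the first $N$ pairs be $(0,1)$, and let the last two be $(\theta a,\xi)$ and $(\theta,-\zeta)$.

Put $S=s_1+\dots+s_N$. We are given $S+\xi s_{N+1}-\zeta s_{N+2}=0$, and all scores lie in $[-1,\Lambda]$. It suffices to bound $as_{N+1}+s_{N+2}$ below by one of the numbers (3.4.2).

If $\tau\le-d_-$, the residual of row $N+1$ is positive. Then $s_{N+1}=\Lambda$, and the first bound holds. If $\tau\ge d_+$, the residual of row $N+2$ is positive. Then $s_{N+2}=\Lambda$, and the second bound holds.

If $-d_-<\tau<d_+$, each of the first $N$ residuals has the sign of its error. So either $S=-N$ or $S\ge\Lambda-(N-1)=N^*$. In the former case $\xi s_{N+1}\ge N-\zeta$, which gives the third bound. In the latter case $\zeta s_{N+2}\ge N^*-\xi$, which gives the fourth. ∎

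**Step 3. The penalty.** Choose $\omega\ge2$ so that the numbers

$$\frac{e_1+\omega e_2}{2(1+\omega^2)},\qquad(e_1,e_2)\in(\operatorname{supp}F)^2,$$

are distinct, and list them as $\gamma_0<\dots<\gamma_k$. For the pair $(e_1,e_2)$ that gives $\gamma_j$, define

$$r_{j1}=e_1-\gamma_j,\qquad r_{j2}=e_2-\omega\gamma_j,\qquad f_j=(r_{j1}+\omega r_{j2},\ r_{j2})',\qquad w_j=(\gamma_j,0)'.$$

The first coordinate of $f_j$ is $(1+\omega^2)\gamma_j$. Hence $h_i=f_i-f_{i-1}$ has a positive first coordinate $h_{i1}$, for $i=1,\dots,k$. With $t_i=h_{i1}(\gamma_{i-1}+\gamma_i)/2$ we have

$$h_i'w_j-t_i>0\quad\text{if }i\le j,\qquad h_i'w_j-t_i<0\quad\text{if }i>j. \tag{3.4.3}$$

Let $q$ be the piecewise linear function that interpolates $x^2/2$ at all the points $r_{j1},r_{j2}$ and at one further point on each side of them, with its two outer pieces extended to infinity. It is convex, and

$$r\text{ is an interior point of }\partial q(r)\qquad\text{for }r=r_{j1},r_{j2}. \tag{3.4.4}$$

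Let $q_-$ and $q_+$ be its slopes at $-\infty$ and $+\infty$. Subtract from $q$ its last affine piece, and call the result $\tilde q$. This function is convex and nonnegative, and it vanishes for large $x$.

**Step 4. The design.** We shall choose a large number $M$, then an integer $n_1$, then a number $J>0$. Define the convex piecewise linear function

$$\rho_1(x)=\rho_0(x)+M^{-1}(-x-M^2)_++\tilde q(x+2M^2)+\tilde q(x+2\omega M^2)+J(-x-M^3)_+.$$

For large $M$ it equals $\rho_0$ on $[-M^2,\infty)$. Put

$$\lambda_1=1+M^{-1}+q_+,\qquad\lambda_2=\lambda_1+q_+-q_-,\qquad\lambda_3=1+M^{-1}+2(q_+-q_-),$$

$$z=f_0-(\lambda_1+\omega\lambda_2,\ \lambda_2)'-M(f_k-f_0). \tag{3.4.5}$$

Take $m=n_1+3$, and write $u=(\alpha,\gamma,v,\tau_1,\dots,\tau_{n_1})'$ and $w=(\gamma,\alpha)'$. The $n_0$ rows, each with its own error, are as follows.

| Rows | Linear form $x'u$ |
|---|---|
| first main row | $\gamma+2M^2v$ |
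| second main row | $\alpha+\omega\gamma+2\omega M^2v$ |
| switching rows, $i=1,\dots,k$ | $M^2v+M(h_i'w-t_iv)$ |
| balancing row | $\tfrac12M^2v+z'w$ |
| stopping row | $M^3v$ |
| blocks $l=1,\dots,n_1$ | $a_iv+b_i\tau_l$, for $i=1,\dots,N+2$ |

These forms determine $v,\gamma,\alpha$ and the $\tau_l$ in turn, so the design has full rank.

**Step 5. Every minimizer for $\rho_1$ has $\alpha=0$.** Fix any error pattern. Let the errors of the main rows be the pair with index $j$, and let $e_*$ be the error of the stopping row. Define $u^*$ by

$$\alpha^*=0,\qquad\gamma^*=\gamma_j-2e_*/M,\qquad v^*=1+e_*/M^3,$$

and let $\tau_l^*$ minimize the sum of $\rho_0$ over block $l$ when $v=v^*$. We now give scores at $u^*$. The constants in the $O$ terms below depend only on $F$ and on Steps 1–3. Hence a single large $M$ serves for all patterns, all $n_1$ and all $J$.

*Main rows.* Their residuals are exactly $r_{j1}-2M^2$ and $r_{j2}-2\omega M^2$. By (3.4.4), the scores $r_{j1}-\lambda_1$ and $r_{j2}-\lambda_2$ are interior points of the respective subdifferentials of $\rho_1$.

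*Switching rows.* The $i$th residual is $-M^2-M(h_i'w_j-t_i)+O(1)$. By (3.4.3), its score is $-1-M^{-1}$ if $i\le j$, and $-1$ if $i>j$.

*Balancing row.* Its residual is $-M^2/2+O(M)$, and its score is $-1$.

*Blocks.* Comparison with $\tau_l=0$ shows that the residuals are $O(1)$, so $\rho_1=\rho_0$ near them. By the choice of $\tau_l^*$, there are scores with $\sum b_is_i=0$. This is the normal equation for $\tau_l$.

The left side of the normal equations for $w$ is now

$$\big[f_j-(\lambda_1+\omega\lambda_2,\ \lambda_2)'\big]+\big[-M(f_k-f_0)-(f_j-f_0)\big]-z,$$

where the three terms come from the main, switching and balancing rows. By (3.4.5) it vanishes for every $j$.

The equation for $v$ remains. The main, switching and balancing rows contribute at most $C_M$ in absolute value, where $C_M$ does not depend on $n_1$, $J$ or the pattern. By Lemma 3, the blocks contribute an amount between $n_1\iota$ and $n_1\Lambda\sum|a_i|$. The stopping row has residual exactly $-M^3$, where $\partial\rho_1=[-\lambda_3-J,-\lambda_3]$, and it contributes $M^3$ times its score. Choose $n_1$ and then $J$ so that

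$$n_1\iota>C_M+\lambda_3M^3,\qquad JM^3>C_M+n_1\Lambda\sum|a_i|.$$

The score of the stopping row can then be chosen to solve the equation. Thus $u^*$ minimizes $\Phi(u)=\sum_{i\le n_0}\rho_1(e_i-x_i'u)$.

Let $u$ be any minimizer, and let $r_i$ and $r_i^*$ be the residuals at $u$ and $u^*$. The normal equations give

$$0=\Phi(u)-\Phi(u^*)=\sum_{i\le n_0}\big[\rho_1(r_i)-\rho_1(r_i^*)-s_i(r_i-r_i^*)\big].$$

Every term is nonnegative, so every term is zero. The scores of the main rows are interior to their subdifferentials, and therefore $r_i=r_i^*$ for these two rows. The second main form minus $\omega$ times the first equals $\alpha$. Hence $\alpha=\alpha^*=0$.

**Step 6. Strong convexity and the assumptions.** We use the stability of piecewise linear problems under small perturbations, an idea due to Mangasarian and Meyer (1979). Let $\mathcal M$ be the set of minimizers of $\Phi$, which is compact. As $\Phi$ is a maximum of finitely many affine functions, the error bound of Hoffman (1952) gives $\kappa_2>0$ with

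$$\Phi(u)\ge\min\Phi+\kappa_2\operatorname{dist}(u,\mathcal M).$$

One $\kappa_2$ serves for all of the finitely many patterns $(e_1,\dots,e_{n_0})$. Let $\mu=Ee_1$ and

$$\rho(x)=\rho_1(x)+\tfrac12\eta(x-\mu)^2.$$

For $n\ge n_0$ the criterion is $\Phi+Q$, where

$$Q(u)=\tfrac12\eta\sum_{i\le n_0}(e_i-x_i'u-\mu)^2+\sum_{n_0<i\le n}\rho(e_i-x_i'u)$$

is convex. For $\eta,\kappa_0\le1$, its subgradients on $\mathcal M$ are bounded by $C(\eta+\kappa_0)$, uniformly in $n$ and in the errors. Take $\eta,\kappa_0>0$ so small that this bound is at most $\kappa_2/2$. If $\bar u$ is the point of $\mathcal M$ nearest to $u$, then

$$(\Phi+Q)(u)\ge(\Phi+Q)(\bar u)+\tfrac12\kappa_2|u-\bar u|.$$

The unique minimizer of $\Phi+Q$ therefore lies in $\mathcal M$. This proves (2.3).

Near each atom of $F$, the function $\psi(x)=\rho_0'(x)+\eta(x-\mu)$ is affine with slope $\eta$, and $E\psi(e_1)=0$. So (M₁)–(M₄) hold with $A=\eta$. Condition (M₅) holds because $\psi$ is strictly increasing and $F$ is not degenerate. Finally, $S_n$ is bounded, so $\inf_{n\ge n_0}c'S_n^{-1}c>0$. ∎

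## 4. Further Discussion of the Lower Bound

The constant $\delta$ in Theorem 2.2 comes from a compactness argument and is not explicit. Its dependence on $m$ and on $F$ cannot be removed.

### 4.1. Dependence on the number of parameters

Let $\rho(x)=|x|$. Let $F$ put mass $1/4$ at each of $\pm2$ and spread the rest uniformly on $[-1,1]$. Then (M₁)–(M₅) and (M₇)(a) hold. Consider the matched pairs

$$y_{j1}=\mu_j+\alpha+e_{j1},\qquad y_{j2}=\mu_j+e_{j2},\qquad j=1,\dots,m-1.$$

Here $\hat\alpha-\alpha$ is a median of the differences $e_{j1}-e_{j2}$. Each difference is positive with probability $7/16$ and negative with probability $7/16$. By Hoeffding's inequality,

$$\delta(\rho,F,m)\le P(\hat\alpha\ne\alpha)\le2e^{-(m-1)/128}.$$

### 4.2. Dependence on the error law

Keep $\rho$ and $x_1,\dots,x_{n_0}$ from Theorem 2.4, and add to each error an independent variable uniform on $[-h,h]$. For small $h$, (M₁)–(M₅) and (M₇)(b) hold. The value of $A$ is unchanged, and $B$ increases by $\eta^2h^2/3$.

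The minimizer is a continuous function of the errors. So the largest possible value of $|c'(\hat\beta-\beta_0)|$ tends to zero with $h$. Even for errors with a density, $\delta$ therefore has no positive lower bound in terms of $\rho$, $m$ and upper and lower bounds on $A$ and $B$.

### 4.3. Cases not decided

Conditions (M₇) and (D) do not cover all cases. We do not know whether exact recovery is possible when the errors are $\pm1$ with equal probabilities. Nor do we know whether it is possible for $p=1$ when $\rho$ has a continuous positive second derivative.

## 5. Examples: Univariate Case

### 5.1. The usual discrepancy functions

The absolute value, the quantile functions, Huber's function and $|x|^r$ with $r>1$ all have a unique minimum at zero. Given (M₂)–(M₅), Theorems 2.2 and 2.3 apply to each of them whenever $\operatorname{supp}F$ contains a neighborhood of zero. For $|x|^r$ with $r>1$, it is also enough that $F$ have a density.

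### 5.2. Uniform errors

Let $F$ be uniform on $[-1,1]$, and take $m=1$ and $x_i=1/i$. The set

$$\{\beta:\ |y_i-x_i\beta|\le1\text{ for all }i\le n\}$$

is an interval containing $\beta_0$. It contains $\beta_0+h$ with probability $\prod_{i\le n}(1-|h|/(2i))_+$, which tends to zero for $h\ne0$. Its midpoint is thus a consistent equivariant estimate.

Since $\sum x_i^2<\infty$, no M-estimate satisfying (M₁)–(M₅) and (M₇) is consistent here. Theorem 2.2 is thus a limitation of the method, and it cannot be deduced from a bound valid for all equivariant estimates.

### 5.3. Bernoulli and binomial errors

Every two-point law with unequal masses satisfies the first alternative in (D). A nondegenerate binomial law with $k$ trials has $\Delta=1$, $R=k$, and an extreme atom of mass at most $2^{-k}$. Since $2^{-k}\le1/(10k)$ for $k\ge6$, it satisfies the second alternative for these $k$.

Condition (D) is unaffected by changes of location and scale. Exact recovery therefore occurs for symmetric error laws arbitrarily close to the normal law in Kolmogorov distance, with $\rho$, $m$ and the design depending on the law.

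## 6. Examples: Multivariate Case

The least distances function $\rho(x)=|x|$ and the componentwise function $\rho(x)=\sum_j|x_j|$ each have a unique minimum at the origin. Suppose that (M₂)–(M₅) hold and that $\operatorname{supp}F$ contains a ball about the origin. Then (2.1) and (2.2) hold for arbitrary matrices $X_i$ with $S_n>0$. For either estimate, a given coefficient is estimated consistently exactly when the corresponding diagonal element of $S_n^{-1}$ tends to zero, whether or not the other coefficients are.
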